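# SHARP THRESHOLDS FOR ROOT-*n* AND EFFICIENT SELECTION OF THE TRANSFORMATION IN KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

A kernel density estimator can be preceded by the transformation, from a parametric family, that makes the density least rough. Yang (2000) estimated the optimal parameter at the root-$n$ rate for infinitely smooth, rapidly decreasing densities. We study a small neighbourhood of a density of Sobolev smoothness $s$, under explicit tail and nondegeneracy conditions. The root-$n$ rate can be attained throughout the neighbourhood if and only if $s\ge17/4$, and the information bound if and only if $s>17/4$. A single estimator, with no pilot bandwidth, is efficient for $s>17/4$ and minimax up to an unavoidable logarithmic factor for $2<s<17/4$. For the Box–Cox family and a density of order $z^{\alpha-1}$ at the origin there is a second threshold. When $s>17/4$, a positive optimal power $\lambda_0$ is locally uniformly root-$n$ estimable if and only if $\lambda_0<3\alpha/10$.

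*Keywords and Phrases:* Adaptation; Box–Cox transformation; information bound; minimax rate; optimal parameter; vector parameter

## 1. INTRODUCTION

Given an i.i.d. sample $X_1,\dots,X_n$ from a density $f_X$, the kernel density estimator is

$$\hat f_X(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$

One bandwidth $h$ seldom suits all parts of a skewed or peaked density. Wand, Marron and Ruppert (1991) therefore smoothed transformed data $Y_i=g_\lambda(X_i)$ and mapped the estimate back. Yang and Marron (1999) developed data-driven and iterated versions of this method.

Let $f_Y(\cdot,\lambda)$, $m_\lambda$ and $\sigma_\lambda^2$ be the density, mean and variance of $g_\lambda(X)$. The optimal parameter $\lambda_0$ minimizes the scale-free roughness

$$L(\lambda)=\sigma_\lambda^5R(\lambda),\qquad R(\lambda)=\int f_Y''(y,\lambda)^2\,dy. \tag{1.1}$$

The integral is over the range of $g_\lambda$. Infinite values are allowed, and $0\cdot\infty=0$.

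The strongest result on estimating $\lambda_0$ that we know of is Theorem 3 of Yang (2000). There, two bias corrections give a root-$n$ asymptotically normal estimator when every $f_Y(\cdot,\lambda)$ is infinitely smooth and rapidly decreasing. The limiting variance is implicit, the pilot bandwidth is specified only in order of magnitude, and the family is standardized with the unknown $\sigma_\lambda$. No lower bound is given.

More is known about the single functional $\int(f'')^2$. Bickel and Ritov (1988) found the critical smoothness $17/4$ and the minimax rate below it. Laurent (1997) treated smooth integral functionals of a density and its derivatives. Efromovich and Low (1996a, b) showed that adaptation to low smoothness has a cost; see also Cai and Low (2006) and Giné and Nickl (2008). Kabgani and Lotfian (2026) recently studied consistent plug-in bandwidths when $f''$ exists only weakly.

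These results do not settle the present problem. On the original scale, (1.1) is a family of quadratic functionals whose weights are usually unbounded, and only the location of its minimum is of interest. We find that the classical exponents govern $\lambda_0$ under a tail condition, and that a different rate can appear when this condition fails.

We take the data to lie on the whole line. Data on an open interval are first mapped onto the line by a fixed smooth increasing map, whose inverse is absorbed into $g_\lambda$; this leaves $L$ unchanged. Put $u=1/g_\lambda'$. When $X$ has density $f$, a change of variables gives

$$R(\lambda)=\int u\{(u(uf)')'\}^2dx=\int\sum_{a,b=0}^2c_{ab}(x,\lambda)f^{(a)}(x)f^{(b)}(x)\,dx. \tag{1.2}$$

The coefficients $c_{ab}=c_{ba}$ come from expanding the square. They are known polynomials in $u,u',u''$, and $c_{22}=u^5$.

Write $\|\cdot\|_t$ for the norm of the Sobolev space $H^t(\mathbb R)$. For $j\in\mathbb Z$ let $I_j=[j-2,j+2]$ and $\|f\|_{s,j}=\inf\{\|\phi\|_s:\phi=f\text{ on }I_j\}$. The symbols $\nabla$ and $\nabla^2$ refer to $\lambda$, and $\partial$ denotes any partial derivative in $\lambda$ of order $0$, $1$ or $2$. For a parameter set $N$, put

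$$W_j=\sup_{\lambda\in N}\max_{a,b,\partial}\|\partial c_{ab}(\cdot,\lambda)\|_{C^5(I_j)},\qquad G(x)=\sup_{\lambda\in N}\max_\partial|\partial g_\lambda(x)|.$$

Our assumptions on the family and on $f_X$ are the following.

- A1: $\Lambda\subset\mathbb R^p$ is a compact rectangle, $g_\lambda(x)$ is $C^\infty$ on $\mathbb R\times\Lambda$, and $g_\lambda'>0$.
- A2: for some $s\in(2,5]$, the numbers $M_j=\|f_X\|_{s,j}$ are finite.
- A3: $L$ has a unique minimizer $\lambda_0$, and for some closed ball $N\subset\operatorname{int}\Lambda$ centred at $\lambda_0$ we have $\sum_jW_jM_j^2<\infty$ and $EG(X)^4<\infty$.
- A4: $\nabla^2L(\lambda_0)$, which exists by A3, is positive definite.
- A5: $\nabla\log g_\lambda'(x)$ at $\lambda_0$ is not constant on $\{x:f_X(x)>0\}$.

Smoother densities are covered by $s=5$. Assumption A5 says that the family is not, to first order, a rescaling. It is used only for lower bounds. For rates we also need, with a suitable $t\le1/2$, the tail condition

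$$\mathrm T(t):\qquad\sum_jW_jM_j^{2-t}<\infty .$$

Suppose that $f_X$ is rapidly decreasing and that $g_\lambda$, $1/g'_\lambda$ and their derivatives grow at most polynomially, uniformly in $\lambda$. Then A2, T(1/2) and the finiteness conditions of A3 hold. Yang (2000) states no growth bound, so for arbitrary families his tail conditions and ours are not comparable. Ours concern only parameters near $\lambda_0$, and they allow $f_Y$ to be singular at an end of its support.

Section 2 constructs the estimator and gives its rates, its efficiency and matching lower bounds, all for a vector parameter. Section 3 finds the tail threshold for power transformations. Section 4 contains the proofs.

## 2. ASYMPTOTICS AND AN EFFICIENT ESTIMATOR

We estimate the products $f^{(a)}f^{(b)}$ in (1.2) locally and in a weak norm, with a separate choice of resolution in each $I_j$. This step does not involve the family, so one error bound serves for all $\lambda$ and all derivatives in $\lambda$.

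Three ingredients are borrowed. Diagonal terms are deleted as in Hall and Marron (1987). Resolution levels of a quadratic functional are thresholded as in Gayraud and Tribouley (1999). The resolution depends on the local mass, as in the tests of Balakrishnan and Wasserman (2019).

Fix two $C^\infty$ functions supported in $[-1,1]$. The first is an even kernel $K$ with $\int K=1$ and $\int x^2K=\int x^4K=0$. The second is $\chi\ge0$, whose translates $\chi_j=\chi(\cdot-j)$ sum to one. For $k\ge0$ let $K_k(x)=2^kK(2^kx)$, and define $3\times3$ arrays of functions by

$$U_k^{ab}(x)=\frac1{n(n-1)}\sum_{i\ne i'}K_k^{(a)}(x-X_i)K_k^{(b)}(x-X_{i'}),\qquad \Delta_k=U_k-U_{k-1},\qquad U_{-1}=0.$$

The size of an array $\Theta$ near $j$ is measured by the seminorm

$$[\Theta]_j=\sum_{a,b}\sum_{l\in\mathbb Z}(1+|l|)^{-5}\Big|\int\chi_j(x)e^{\mathrm i\pi lx/2}\,\Theta^{ab}(x)\,dx\Big|.$$

Divide $I_j$ into bins of length $2^{-k}$, and let $Z_{jk}$ be the largest bin count. Put

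$$\tau_{jk}=\kappa n^{-2}\sqrt{k+1}\;2^{9k/2}\,(2^kZ_{jk}+2^{4k}),\qquad \hat\Theta_j=\sum_{k\ge0}\Delta_k\,1\{[\Delta_k]_j>\tau_{jk}\}. \tag{2.1}$$

Here $\kappa\ge\kappa_0$ is fixed, and $\kappa_0$ depends only on $K$ and $\chi$. With $\hat\sigma_\lambda^2$ the variance of $g_\lambda$ under the empirical distribution $F_n$, let

$$\hat R_j(\lambda)=\sum_{a,b}\int\chi_jc_{ab}(\cdot,\lambda)\hat\Theta_j^{ab},\qquad \hat L=\hat\sigma_\lambda^5\sum_j\hat R_j,\qquad \hat L^+=\hat\sigma_\lambda^5\sum_j\max(\hat R_j,0).$$

Only finitely many pairs $(j,k)$ contribute. First minimize $\hat L^+$ over $\Lambda$. Then let $\hat\lambda$ be the zero of $\nabla\hat L$ nearest to that minimizer, or the minimizer itself if there is no zero. Ties are broken measurably. The estimator $\hat\lambda$ uses no knowledge of $s$ or $f_X$.

For comparison, let $\hat\lambda_s$ be obtained by replacing the indicator in (2.1) by $1\{2^{k(4s+1)/2}\le nM_j\}$. This version is tuned to $s$ and $(M_j)$.

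Let $\|h\|_*$ be the least $t$ such that $|h|\le tf_X$ and $\|h\|_{s,j}\le tM_j$ for all $j$. The functions with $\int h=0$ and $\|h\|_*<\infty$ form a Banach space. We work on

$$\mathcal F_s=\Big\{f_X+h:\ \int h=0,\ \|h\|_*<\varepsilon\Big\},$$

where $\varepsilon\le1/2$ is any sufficiently small fixed positive number. For $f\in\mathcal F_s$, the criterion $L_f$ has a unique minimizer $\lambda(f)$ (Lemma 4.3). Taking $f=f_X$ gives statements about $\lambda_0$. Put

$$r=\frac{4(s-2)}{4s+1},$$

so that $r=1/2$ at $s=17/4$.

**THEOREM 1** *Under A1–A4, $\sup_{\mathcal F_s}E_f|\hat\lambda-\lambda(f)|\to0$. If also $s\le17/4$ and $\mathrm T(r)$ holds, then*

$$\sup_{\mathcal F_s}E_f|\hat\lambda-\lambda(f)|\le C\Big(\frac{\sqrt{\log n}}n\Big)^{r},\qquad \sup_{\mathcal F_s}E_f|\hat\lambda_s-\lambda(f)|\le Cn^{-r}.$$

For $s\ge4$ define, with all quantities computed under $f$,

$$\Phi_\lambda(x)=2\sigma_\lambda^5f_Y^{(4)}(g_\lambda(x),\lambda)+\frac52L_f(\lambda)\frac{(g_\lambda(x)-m_\lambda)^2}{\sigma_\lambda^2},$$

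$$\psi_f=-(\nabla^2L_f)^{-1}\nabla\Phi_\lambda\Big|_{\lambda=\lambda(f)},\qquad\Sigma(f)=E_f\,\psi_f(X)\psi_f(X)^\top.$$

The second term of $\Phi_\lambda$ accounts for the unknown scale.

**THEOREM 2** *Assume A1–A4, $s>17/4$ and $\mathrm T(1/2)$. Then $\sup_{\mathcal F_s}E_f|\hat\lambda-\lambda(f)|\le Cn^{-1/2}$, and for every $f\in\mathcal F_s$,*

$$\sqrt n\{\hat\lambda-\lambda(f)\}=n^{-1/2}\sum_{i=1}^n\psi_f(X_i)+o_P(1)\ \xrightarrow{D}\ N(0,\Sigma(f)). \tag{2.2}$$

*The matrix $\Sigma(f)$ is the information bound for $\lambda(f)$, and $\hat\lambda$ is regular and efficient.*

The next theorem shows that the rates and the smoothness requirements are sharp.

**THEOREM 3** *Assume A1–A5 and $s\le17/4$. Let $\check\lambda$ be any sequence of estimators.*

*(a) Every nonempty open $\mathcal U\subset\mathcal F_s$ has a constant $c>0$, independent of $\check\lambda$, such that*

$$\liminf_n\,\sup_{f\in\mathcal U}P_f\{|\check\lambda-\lambda(f)|\ge cn^{-r}\}>1/3 .$$

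*Moreover, if $b_n=o(n^{-r})$, there is a fixed $f\in\mathcal F_s$ at which $\check\lambda-\lambda(f)$ is not $O_P(b_n)$.*

*(b) If $E_f|\check\lambda-\lambda(f)|=O(n^{-r-\delta})$ for one $f\in\mathcal F_s$ and one $\delta>0$, then the maximal risk over $\mathcal F_s$ is at least $c(\sqrt{\log n}/n)^r$ for some $c>0$ and all large $n$.*

*(c) If $s=17/4$ and $\mathrm T(1/2)$ holds, there is a fixed $f\in\mathcal F_s$ at which $\sqrt n\{\check\lambda-\lambda(f)\}$ does not converge in law to $N(0,\Sigma(f))$.*

Thus, under A1–A5 and T(1/2), an estimator that is root-$n$ convergent at every $f\in\mathcal F_s$ exists exactly when $s\ge17/4$. An estimator with the efficient limit law at every $f\in\mathcal F_s$ exists exactly when $s>17/4$. Neither impossibility statement assumes uniformity or regularity.

Yang (2000) remarks that four continuous derivatives could replace his smoothness assumptions. For the root-$n$ theorem they cannot; see the remark after the proof of Theorem 3.

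These results are asymptotic. We have not optimized $\kappa_0$ and make no claim about moderate sample sizes.

## 3. POWER TRANSFORMATION CASE

Let the original observation be $Z>0$ and put $X=\log Z$. The Box–Cox family is $g_\lambda(x)=(e^{\lambda x}-1)/\lambda$, and (1.2) becomes

$$R(\lambda)=\int e^{-5\lambda x}(f''-3\lambda f'+2\lambda^2f)^2dx. \tag{3.1}$$

We consider densities of $Z$ that behave like $z^{\alpha-1}$ at the origin.

- B1: A2 holds, and for some $\alpha,c,C>0$ we have $M_j\le Ce^{\alpha\min(j,0)}$ for all $j$ and $f_X(x)\ge ce^{\alpha x}$ for $x\le0$.
- B2: $L$ has a unique minimizer $\lambda_0$, interior to the compact interval $\Lambda$, with $0<\lambda_0<2\alpha/5$ and $L''(\lambda_0)>0$. Also $EZ^q<\infty$ for some $q>4\lambda_0$.

The gamma density of shape $\alpha$ satisfies B1 and the moment condition. Its transformed densities are in general not $C^\infty$ at the left end of their support, so the theorem of Yang (2000) does not cover it. Put

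$$\gamma=2-5\lambda_0/\alpha,\qquad\mathcal F_{s,n}=\{f\in\mathcal F_s:|\lambda(f)-\lambda_0|\le1/\log n\}.$$

We use $\mathcal F_{s,n}$ because the exponent in the rate below depends on the parameter.

**THEOREM 4** *Assume B1 and B2.*

*(a) For each $t\in[0,\gamma)$, A1–A5 and $\mathrm T(t)$ hold when $N$ is small enough. In particular, $\hat\lambda$ is efficient if $s>17/4$ and $\gamma>1/2$.*

*(b) If $\gamma\le1/2$, there is $c>0$ such that every estimator satisfies*

$$\liminf_n\,\sup_{\mathcal F_{s,n}}P_f\{|\check\lambda-\lambda(f)|\ge cn^{-\gamma}\log n\}>1/3.$$

*(c) If $\gamma<\min(r,1/2)$, then $\hat\lambda-\lambda(f)=O_P(n^{-\gamma}\log n)$ uniformly on $\mathcal F_{s,n}$.*

For $s>17/4$, root-$n$ estimation uniformly on $\mathcal F_s$ is therefore possible if and only if $\lambda_0<3\alpha/10$. In case (c), $\hat\lambda$ attains the exact rate, including the logarithm, without knowing $\alpha$ or $s$.

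The threshold matters for familiar densities. For standard exponential data, $\alpha=1$, and for $0<\lambda<2/5$,

$$L(\lambda)=\frac{\{\Gamma(1+2\lambda)-\Gamma(1+\lambda)^2\}^{5/2}}{\lambda^5}\int_0^\infty z^{1-5\lambda}e^{-2z}\{(1-\lambda)(1-2\lambda-3z)+z^2\}^2dz.$$

Numerical evaluation puts the minimum near $0.31$, just beyond the threshold, with $\gamma\approx0.46$. This is an illustration only and is not used below.

## 4. PROOFS

Constants $c,C$ may change from line to line and do not depend on $n,j,k$. Let $F$ be the distribution with density $f\in\mathcal F_s$. Put $\Theta^{ab}=f^{(a)}f^{(b)}$ and $R_j=\sum_{a,b}\int\chi_jc_{ab}\Theta^{ab}\ge0$, so that $R=\sum_jR_j$.

For smooth functions $d_{ab}$ and any array $\Xi$,

$$\Big|\sum_{a,b}\int\chi_jd_{ab}\,\Xi^{ab}\Big|\le C\max_{a,b}\|d_{ab}\|_{C^5(I_j)}\,[\Xi]_j. \tag{4.1}$$

To see this, multiply $d_{ab}$ by a cutoff supported inside $I_j$ and equal to one on $[j-1,j+1]$, and expand the product in a Fourier series on $I_j$.

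In the next two lemmas $j$ is fixed and dropped from the notation. With $J$ running over the bins at level $k$, put

$$T=2^k,\qquad\mu=nM,\qquad\mu_k=nT\max_JF(J),\qquad\nu=\mu_k+T^4,\qquad\hat\nu=TZ_k+T^4.$$

Sobolev embedding gives $\mu_k\le C\mu$. Write Hoeffding's decomposition as $n^2\Delta_k=\delta_k+\ell_k+\xi_k$, where the terms are the mean, the linear part and the degenerate part.

We use the following form of Theorems 3.2 and 3.3 of Giné, Latała and Zinn (2000), combined with the decoupling inequality of de la Peña and Montgomery-Smith (1995). Let $H$ be bounded and symmetric with $EH(x,X)\equiv0$, and let $q\ge2$. Then the $L^q$ norm of $\sum_{i\ne i'}H(X_i,X_{i'})$ is at most a universal constant times

$$q^{1/2}n\|H\|_{L^2(F\times F)}+qn\|H\|_{\rm op}+q^{3/2}\{n\sup_xEH(x,X)^2\}^{1/2}+q^2\sup|H|, \tag{4.2}$$

where $\|H\|_{\rm op}$ is the operator norm on $L^2(F)$.

**LEMMA 4.1** *For $k\ge0$ and $2\le q\le15(k+1)$,*

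$$[\delta_k]\le C\mu^2T^{4-2s},\qquad E[\ell_k]^2\le C\mu_k\mu^2T^{8-2s},\qquad (E[\xi_k]^q)^{1/q}\le C_0\sqrt q\,T^{9/2}\nu,$$

*where $C_0$ depends only on $K$ and $\chi$. Also $E\hat\nu\le C\nu$ and $P(\hat\nu<\nu/2)\le e^{-T^3/8}$.*

*Proof* Fix $a,b$, and let $\phi$ be the real or imaginary part of $\chi_je^{\mathrm i\pi lx/2}$. We prove the three bounds for the scalar statistic $n^2\int\phi\Delta_k^{ab}$, with constants $O((1+|l|)^3)$. Minkowski's inequality and the weights $(1+|l|)^{-5}$ then give them for $[\,\cdot\,]$.

Only the restriction of $f$ to $I_j$ matters. In Sobolev estimates we therefore replace $f$ by an extension with $\|f\|_s\le3M$.

Let $Aw=(-1)^a(\phi w^{(b)})^{(a)}$. Since $H^3$ is an algebra, duality and interpolation show that multiplication by $\phi$ has norm $O((1+|l|)^3)$ on $H^t$ for $|t|\le3$. Hence $A$ and its transpose map $H^t$ into $H^{t-4}$ for $-1\le t\le5$.

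Let $S_k$ be convolution with $K_k$, let $S_{-1}=0$, and put $V=S_k-S_{k-1}$. The $S_k$ are uniformly bounded on every $H^t$. For $k\ge1$ the Fourier multiplier of $V$ at frequency $y$ is at most $C\min\{(|y|/T)^6,(T/|y|)^6\}$, and for $k=0$ it is rapidly decreasing. Therefore

$$\|Vw\|_t\le CT^{t-t'}\|w\|_{t'}\qquad\text{for }|t-t'|\le6.$$

The kernel of the $U$-statistic $\int\phi\Delta_k^{ab}$ is that of the operator

$$S_kAS_k-S_{k-1}AS_{k-1}=VAS_k+S_{k-1}AV.$$

Let $H$ be its symmetrization and $v(x)=EH(x,X)$. The preceding bounds give

$$\|v\|_t\le CMT^{t+4-s}\qquad\text{for }t=-s,\,0,\,1.$$

The bound on $\delta_k$ follows from $|\int vf|\le\|v\|_{-s}\|f\|_s$. Since $v$ vanishes outside $I_j$,

$$Ev(X)^2\le\frac{\mu_k}{nT}\sum_J\sup_Jv^2\le\frac{2\mu_k}{nT}\big(T\|v\|_0^2+T^{-1}\|v'\|_0^2\big)\le C\frac{\mu_k}nM^2T^{8-2s}.$$

The linear part has variance at most $4n^3Ev(X)^2$, which gives the bound on $\ell_k$.

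Directly from the definition,

$$|H(x,x')|\le CT^5\,1\{x,x'\in I_j,\ |x-x'|\le4/T\}. \tag{4.3}$$

We have $nF(I_j)\le4\mu_k$ and $\|H\|_{\rm op}\le\sup_xE|H(x,X)|$. Centring $H$ increases each norm in (4.2) by at most a factor of four. So (4.2) is at most

$$C\{q^{1/2}T^{9/2}\mu_k+qT^4\mu_k+q^{3/2}T^{9/2}\mu_k^{1/2}+q^2T^5\}\le C\sqrt q\,T^{9/2}\nu,$$

because $q\le15T$ and $T^2\mu_k^{1/2}\le\nu$.

The variances of the bin counts sum to at most $4\mu_k$. Hence $EZ_k\le\mu_k/T+2\mu_k^{1/2}$ and $E\hat\nu\le C\nu$. If $\mu_k\le T^4$, then $\hat\nu\ge\nu/2$ always. Otherwise the most probable bin has mean count $\mu_k/T>T^3$, and Chernoff's bound gives the last assertion. Q.E.D.

Define $\omega(\mu)=1$ for $\mu<1$, and $\omega(\mu)=\mu^{-1/2}+(\sqrt{\log e\mu}/\mu)^r$ for $\mu\ge1$.

**LEMMA 4.2** *If $\kappa\ge\kappa_0=\max(1,16\sqrt{15}\,C_0)$, then*

$$E[\hat\Theta-\Theta]\le CM^2\omega(nM). \tag{4.4}$$

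*For $\mu\ge1$ and $T_*=(\mu/\sqrt{\log e\mu})^{2/(4s+1)}$,*

$$E\Big[\hat\Theta-\Theta-n^{-2}\sum_{2^k\le T_*}\ell_k\Big]\le CM^2(\sqrt{\log e\mu}/\mu)^r. \tag{4.5}$$

*For the rule defining $\hat\lambda_s$, (4.4) holds with the logarithm deleted from $\omega$.*

*Proof* Let $n_I$ be the number of observations in $I_j$. By (4.3), $n^2[\Delta_k]\le CT^5n_I(n_I-1)$, whereas $n^2\tau_k\ge T^{17/2}$. So only levels with $T\le Cn_I$ are retained, and $n^2[\hat\Theta]\le Cn_I^6(n_I-1)$.

Suppose $\mu<1$. The expectation of the last bound is a combination of factorial moments of $n_I$ of orders $2$ to $7$, so it is at most $C\mu^2$. Since $[\Theta]\le CM^2$, (4.4) follows.

Now let $\mu\ge1$. Since $S_kf\to f$ in $H^2$, we have $\sum_k\delta_k=n^2\Theta$. Put

$$t_k=n^2\tau_k,\qquad\zeta_k=\ell_k+\xi_k,\qquad e_k=n^2\Delta_k1\{[\Delta_k]>\tau_k\}-\delta_k.$$

Then

$$[e_k-\ell_k]\le[\xi_k]+t_k,\qquad[e_k]\le[\delta_k]+[\zeta_k]1\{[\zeta_k]>t_k/2\}. \tag{4.6}$$

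For the second inequality, note that a retained level with $[\zeta_k]\le t_k/2$ has $[\delta_k]>t_k/2$.

Let $\bar t=\kappa\sqrt{k+1}\,T^{9/2}\nu\le C\mu T^9$ and $q=15(k+1)$. If $\hat\nu\ge\nu/2$ and $[\zeta_k]>t_k/2$, the larger of $[\ell_k]$ and $[\xi_k]$ exceeds $\bar t/8$. Thus the expectation of the last term of (4.6) is at most

$$\frac{16E[\ell_k]^2}{\bar t}+\bar t\,E\Big(\frac{8[\xi_k]}{\bar t}\Big)^q+(E[\zeta_k]^2)^{1/2}e^{-T^3/16}.$$

By Lemma 4.1 these three terms are bounded respectively by

$$C\mu^2T^{7/2-2s},\qquad\bar t\,2^{-q}\le C\mu T^{-6},\qquad C\mu^{3/2}T^9e^{-T^3/16}.$$

As $s\le5$, we obtain $E[e_k]\le C\mu^2T^{4-2s}$ for every $k$. The levels $T>T_*$ therefore contribute at most $C\mu^2T_*^{4-2s}$.

For $T\le T_*$ we have $T^4\le\mu$, so $\nu\le C\mu$. The first inequality in (4.6) gives

$$\sum_{T\le T_*}E[e_k-\ell_k]\le C\mu\sqrt{\log e\mu}\;T_*^{9/2}=C\mu^2T_*^{4-2s}.$$

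This proves (4.5).

Finally, $\sum_{T\le T_*}E[\ell_k]\le C\mu^{3/2}\sum_{T\le T_*}T^{4-s}$. For $s>4$ this is $O(\mu^{3/2})$. For $s\le4$ it is at most $C\mu^{3/2}T_*^{17/4-s}\le C\mu^2T_*^{4-2s}$, because $T_*^{s+1/4}\le\mu^{1/2}$. Hence (4.4) holds.

For the deterministic rule, nothing is retained when $\mu<1$. Otherwise take $T_*=\mu^{2/(4s+1)}$. The scaled error is $\sum_{T\le T_*}\zeta_k-\sum_{T>T_*}\delta_k$, and the same sums, with $q=2$ in Lemma 4.1, give the claim. Q.E.D.

Let $\rho_n=\sum_jW_jM_j^2\omega(nM_j)$. It tends to zero by A3 and dominated convergence. Define $w_j(\lambda)\le W_j$ in the same way as $W_j$, but at the single point $\lambda\in N$ and with $\partial$ of order at most one.

**LEMMA 4.3** *Under A1–A4 there is a ball $B\subset N$ such that the following hold for all small $\varepsilon$, uniformly in $f\in\mathcal F_s$.*

*(i) $L_f$ has a unique minimizer $\lambda(f)$. It lies inside $B$ and is Lipschitz in $f$ for $\|\cdot\|_*$. The eigenvalues of $\nabla^2L_f$ lie in $[c,C]$ on $B$, so*

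$$c|\lambda-\lambda(f)|\le|\nabla L_f(\lambda)|\le C|\lambda-\lambda(f)|,\qquad\lambda\in B. \tag{4.7}$$

*(ii) $\hat L-L_f\to0$ in probability in $C^2(B)$. On an event $\Omega_n$ of probability at least $1-C(n^{-1}+\rho_n)$, $\hat\lambda$ is a zero of $\nabla\hat L$ in $B$, and*

$$E_f\{|\hat\lambda-\lambda(f)|1_{\Omega_n}\}\le Cn^{-1/2}+C\sum_jw_j(\lambda(f))M_j^2\omega(nM_j). \tag{4.8}$$

*The same holds for $\hat\lambda_s$, with the logarithm deleted from $\omega$.*

*Proof* Choose a closed ball $B$ of radius $4d$ about $\lambda_0$ on which $\nabla^2L$ is positive definite. Let $B_0$ be the concentric open ball of radius $d$. Define

$$L_f^{(m)}(\lambda)=\Big\{\frac12\iint_{[-m,m]^2}(g_\lambda(x)-g_\lambda(x'))^2\,dF(x)\,dF(x')\Big\}^{5/2}\sum_{|j|\le m}R_j(\lambda).$$

These continuous functions increase to $L_f$. We omit the subscript when $f=f_X$. By compactness and A3, there are $m$ and $\eta>0$ with $L^{(m)}>L(\lambda_0)+3\eta$ on $\Lambda\setminus B_0$.

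Suppose that functions $\tilde L$ and $\tilde L^+\ge\tilde L^{(m)}$ make the three numbers

$$\|\tilde L-L\|_{C^2(B)},\qquad\sup_\Lambda|\tilde L^{(m)}-L^{(m)}|,\qquad|\tilde L^+(\lambda_0)-L(\lambda_0)| \tag{4.9}$$

sufficiently small. Then every minimizer of $\tilde L^+$ lies in $B_0$. Also $\tilde L$ is uniformly convex on $B$, with exactly one stationary point there, and this point lies in $B_0$. It is within $2d$ of every minimizer of $\tilde L^+$, while points outside $B$ are more than $3d$ away.

Take first $\tilde L=\tilde L^+=L_f$ and $\tilde L^{(m)}=L_f^{(m)}$. Within $\mathcal F_s$, changing $f$ by $h$ changes $\partial R_j$ by at most $CW_jM_j^2\|h\|_*$ on $N$. It changes the moments involved, and the finitely many $R_j$ with $|j|\le m$ on $\Lambda$, by at most $C\|h\|_*$. So the numbers (4.9) are $O(\varepsilon)$, and $f\mapsto L_f$ is Lipschitz into $C^2(B)$. This proves (i).

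For (ii), take $\hat L$, $\hat L^+$, and the version of $L^{(m)}$ built from $F_n$ and $\max(\hat R_j,0)$. Taking the positive part does not increase the error, because $R_j\ge0$. By (4.1) and (4.4),

$$E\sum_j\|\hat R_j-R_j\|_{C^2(N)}+E\sum_{|j|\le m}\sup_\Lambda|\hat R_j-R_j|\le C\rho_n.$$

The remaining ingredients are sample means of $\partial g_\lambda$ and $\partial(g_\lambda^2)$ for $\lambda\in N$, and of $1,g_\lambda,g_\lambda^2$ restricted to $[-m,m]$ for $\lambda\in\Lambda$. These functions depend continuously on a parameter in a compact set and have an envelope in $L^2(f_X)$. They are therefore covered by finitely many brackets of any prescribed $L^1(f_X)$ size. Since $f\le2f_X$, Chebyshev's inequality shows that their largest sampling error exceeds any fixed positive number with probability $O(1/n)$.

Let $\Omega_n$ be the event that all these errors are below a suitable small constant. Markov's inequality gives its probability, and on it the numbers (4.9) are small. Thus on $\Omega_n$,

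$$c|\hat\lambda-\lambda(f)|\le|(\nabla\hat L-\nabla L_f)(\lambda(f))|.$$

The gradient of $L$ is a smooth function of $R$, $\nabla R$ and the moments just listed. Applying (4.1) and (4.4) at the single point $\lambda(f)$ gives (4.8). Q.E.D.

*Proof of Theorem 1* Since $\Lambda$ is bounded, Lemma 4.3 bounds the risk by $C(n^{-1/2}+\rho_n)$, which tends to zero. If $r\le1/2$, then

$$M^2\omega(nM)\le Cn^{-r}M^{2-r}\{\log(e+nM)\}^{r/2}\le C(\sqrt{\log n}/n)^r(M^{2-r}+M^2).$$

Summing with A3 and $\mathrm T(r)$ gives the first rate. Deleting the logarithm gives the second. Q.E.D.

For the efficiency statements we use Lemma 25.23 of van der Vaart (1998). It says that, for a pathwise differentiable parameter with efficient influence function $\psi$, an estimator is regular with limit $N(0,E\psi\psi^\top)$ if and only if it is asymptotically linear with influence function $\psi$.

**LEMMA 4.4** *Assume A1–A4, $s\ge4$ and $\mathrm T(1/2)$. For every $f\in\mathcal F_s$, $\psi_f$ is square integrable, has mean zero, and is the efficient influence function of $\lambda(f)$.*

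*Proof* Put $A_jw=\sum_{a,b}(-1)^a(\chi_jc_{ab}w^{(b)})^{(a)}$. For $h\in C_c^\infty$, differentiate $R$ along $f+th$ in each of the forms (1.1) and (1.2), and integrate by parts. The derivatives at $t=0$ are $2\int f_Y^{(4)}(g_\lambda,\lambda)h$ and $2\int h\sum_jA_jf$. Hence

$$\sum_jA_jf=f_Y^{(4)}(g_\lambda,\lambda).$$

Since $f\le CM_j$ on $I_j$, for $\lambda\in N$ we have

$$\|\partial A_jf\|_{L^2(F)}\le CW_jM_j^{3/2}, \tag{4.10}$$

which is summable. Together with $EG^4<\infty$, this gives $\psi_f\in L^2(F)$. Also $\int f\,\partial A_jf=\partial R_j$. So $E\nabla\Phi_\lambda=\frac92\nabla L_f(\lambda)$, which vanishes at $\lambda(f)$.

Let $h\in C_c^\infty(\{f>0\})$ have integral zero. Then $f+th\in\mathcal F_s$ for small $t$, and the score of this path is $h/f$. These scores are dense in the mean-zero subspace of $L^2(F)$, because a function orthogonal to all of them is constant almost everywhere on $\{f>0\}$.

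The derivative of $L_{f+th}(\lambda)$ at $t=0$ is $\int\Phi_\lambda h$. By the implicit function theorem, the derivative of $\lambda(f+th)$ is $\int\psi_fh=E_f\{\psi_f\cdot h/f\}$. Q.E.D.

*Proof of Theorem 2* Now $r>1/2$, so $\omega(\mu)\le C\mu^{-1/2}$ and $\rho_n\le Cn^{-1/2}$. Lemma 4.3 gives the risk bound.

Fix $f$, and evaluate all functions of $\lambda$ at $\lambda(f)$. For fixed $j$ with $M_j>0$, let $k_*\to\infty$ be the last level with $2^{k_*}\le T_*$. The linear terms in (4.5) telescope. By (4.1),

$$\partial(\hat R_j-R_j)=2\int S_{k_*}(\partial A_j)S_{k_*}f\;d(F_n-F)+o_{L^1}(n^{-1/2}).$$

Since $f$ is locally in $H^4$, the integrand tends to $\partial A_jf$ in $L^2(F)$. Hence

$$\sqrt n\,E\Big|\partial(\hat R_j-R_j)-2\int\partial A_jf\;d(F_n-F)\Big|\to0 .$$

This is trivial when $M_j=0$. By (4.4) and (4.10), the left side is at most $CW_jM_j^{3/2}$ for every $n$. Dominated convergence over $j$ gives

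$$\partial\Big(\sum_j\hat R_j-R\Big)=2\int\partial\{f_Y^{(4)}(g_\lambda,\lambda)\}\,d(F_n-F)+o_P(n^{-1/2}).$$

For the sample variance,

$$\partial(\hat\sigma_\lambda^2-\sigma_\lambda^2)=\int\partial\{(g_\lambda-m_\lambda)^2\}\,d(F_n-F)+O_P(n^{-1}).$$

The delta method now gives $\nabla\hat L(\lambda(f))=\int\nabla\Phi_\lambda\,d(F_n-F)+o_P(n^{-1/2})$.

On $\Omega_n$ we have $0=\nabla\hat L(\lambda(f))+\bar H\{\hat\lambda-\lambda(f)\}$, where $\bar H$ is the average of $\nabla^2\hat L$ over the segment joining the two points. By Lemma 4.3, $\bar H\to\nabla^2L_f(\lambda(f))$ in probability. This proves (2.2), and Lemma 4.4 gives efficiency. Q.E.D.

The lower bounds use perturbations with random signs, as in Bickel and Ritov (1988). Here we must show that such perturbations move the minimizer. For $f\in\mathcal F_s$ and a unit vector $e$, define the bilinear form

$$\mathcal Q_f(v,w)=e\cdot\nabla\Big\{\sigma_\lambda(f)^5\sum_{a,b}\int c_{ab}v^{(a)}w^{(b)}\Big\}\Big|_{\lambda=\lambda(f)}.$$

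We have $\mathcal Q_f(f,f)=0$, and $R$ and $\nabla R$ are bounded on $N\times\mathcal F_s$. Therefore, when $f+h\in\mathcal F_s$,

$$e\cdot\nabla L_{f+h}(\lambda(f))=2\mathcal Q_f(f,h)+\mathcal Q_f(h,h)+O(\pi(h)). \tag{4.11}$$

Here $\pi(h)$ is the largest of $|\int h\,\partial g_\lambda|$ and $|\int h\,\partial(g_\lambda^2)|$ at $\lambda(f)$.

**LEMMA 4.5** *Assume A1–A5, and let $\mathcal U\subset\mathcal F_s$ be a neighbourhood of $f$. For every sufficiently small $a>0$ and all large real $T$ there is a random $h$, with $f+h\in\mathcal U$, such that the following hold.*

*(i) $|\lambda(f+h)-\lambda(f)|\ge2c_1a^2T^{4-2s}$ with probability tending to one as $T\to\infty$.*

*(ii) The mixture $Q_n=E_hP_{f+h}^n$ satisfies $\int(dQ_n/dP_f^n)^2dP_f^n\le\exp(Ca^4n^2T^{-4s-1})$.*

*(iii) $E_h|\int\psi h|^2=O(T^{-2s-1})$ for each fixed $\psi\in L^2(F)$.*

*The constants $c_1>0$ and $C$ do not depend on $a$ or $T$.*

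*Proof* By A5, $\nabla\log(\sigma_\lambda u)$ at $\lambda_0$ is nonzero at some point where $f_X>0$. By continuity, for small $\varepsilon$ there are a compact interval $J\subset\{f_X>0\}$ and a unit vector $e$ such that

$$e\cdot\nabla\{\sigma_\lambda(f)^5u^5\}\big|_{\lambda(f)}\ge c\quad\text{on }J,\quad\text{for all }f\in\mathcal F_s. \tag{4.12}$$

Let $\varphi$ be the third derivative of a nonzero function in $C_c^\infty(0,1)$. Put $\varphi_i(x)=\varphi(Tx-i)$ for those $i$ with $[i/T,(i+1)/T]\subset J$. For every vector $\beta$,

$$\Big\|\sum_i\beta_i\varphi_i\Big\|_t\le CT^{t-1/2}|\beta|,\qquad-3\le t\le5. \tag{4.13}$$

For $t=5$ this follows from the disjoint supports. For $t=-3$, write the sum as a third derivative. The remaining cases follow by interpolation.

With independent symmetric signs $\eta_i$, set $h=aT^{-s}\sum_i\eta_i\varphi_i$. Then $\int h=0$, $\|h\|_t\le CaT^{t-s}$ and $\|h\|_*\le Ca$. So $f+h\in\mathcal U$ for small $a$.

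By (4.12), for large $T$,

$$\mathcal Q_f(h,h)\ge c\|h''\|_0^2-C\|h\|_2\|h\|_1\ge ca^2T^{4-2s}.$$

For smooth $w$ supported in $J$, the mapping property used in Lemma 4.1 gives $|\mathcal Q_f(f,w)|\le C\|w\|_{4-s}$. By (4.13) and duality, $\sum_i\mathcal Q_f(f,\varphi_i)^2\le CT^{7-2s}$. Hence $E_h\mathcal Q_f(f,h)^2\le Ca^2T^{7-4s}$. Also $\pi(h)\le C\|h\|_{-3}\le CaT^{-s-3}$. The first and last terms on the right of (4.11) are thus $o_P(T^{4-2s})$, and (4.7) proves (i).

Let $\tilde h$ be an independent copy of $h$. The integral in (ii) equals

$$E\Big(1+\int h\tilde h/f\Big)^n\le\prod_i\cosh\Big(na^2T^{-2s}\int\varphi_i^2/f\Big)\le\exp(Ca^4n^2T^{-4s-1}).$$

Finally, $E_h|\int\psi h|^2=a^2T^{-2s}\sum_i|\int\psi\varphi_i|^2\le CT^{-2s-1}\int_J|\psi|^2$. Q.E.D.

Part (b) below follows the constrained-risk reasoning of Brown and Low (1996). Lower bounds at a fixed density go back to Ritov and Bickel (1990). We obtain ours from Baire's theorem, which Putter and van Zwet (1996) used to pass from pointwise to locally uniform convergence of laws.

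*Proof of Theorem 3* Given $f$ and the perturbation of Lemma 4.5, put $d_n=c_1a^2T^{4-2s}$ and $\mathcal A=\{|\check\lambda-\lambda(f)|\ge d_n\}$. Part (i) of the lemma gives

$$Q_n(\mathcal A^c)\le\sup_{\tilde f\in\mathcal U}P_{\tilde f}\{|\check\lambda-\lambda(\tilde f)|\ge d_n\}+o(1). \tag{4.14}$$

(a) Take $T=n^{2/(4s+1)}$. By part (ii) of the lemma, for small $a$ the total variation distance between $Q_n$ and $P_f^n$ is at most $1/10$. Then $P_f(\mathcal A)+Q_n(\mathcal A^c)\ge9/10$, and (4.14) gives the first assertion.

For the second, consider

$$\mathcal C_m=\{f\in\mathcal F_s:\ P_f(|\check\lambda-\lambda(f)|>mb_n)\le1/3\text{ for all }n\ge m\}.$$

These sets are closed in $\mathcal F_s$, because $\lambda(f)$ is continuous and $P_f^n$ is continuous in total variation. By the first assertion they have empty interior. By Baire's theorem they do not cover $\mathcal F_s$.

(b) Let $f$ be the density in the hypothesis. Take $T=(n^2/\log n)^{1/(4s+1)}$, and take $a$ so small that the bound in part (ii) is at most $n^{\delta/2}$. Then $d_n=c_1a^2(\sqrt{\log n}/n)^r$, and Markov's inequality gives $P_f(\mathcal A)=O(n^{-\delta})$. By the Cauchy–Schwarz inequality, $Q_n(\mathcal A)^2\le n^{\delta/2}P_f(\mathcal A)\to0$. Now apply (4.14).

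(c) Let $\mathcal L_n(f)$ be the law of $\sqrt n\{\check\lambda-\lambda(f)\}$ under $f$. It is continuous in $f$ for the Prokhorov metric $d_P$. Suppose that $\mathcal L_n(f)\to N(0,\Sigma(f))$ for every $f\in\mathcal F_s$. For each integer $i\ge1$, the closed sets

$$\{f:\ d_P(\mathcal L_n(f),\mathcal L_{n'}(f))\le1/i\text{ for all }n,n'\ge m\},\qquad m=1,2,\dots,$$

cover $\mathcal F_s$. The union of their interiors is therefore open and dense. Choose $f$ in all these unions. Using the continuity of $\mathcal L_m$, we obtain

$$\mathcal L_n(f_n)\to N(0,\Sigma(f))\quad\text{whenever }f_n\to f,$$

and, more precisely, for every $\eta>0$ a neighbourhood $\mathcal U$ of $f$ and an $m$ such that

$$d_P(\mathcal L_n(\tilde f),N(0,\Sigma(f)))<\eta\qquad\text{for }\tilde f\in\mathcal U,\ n\ge m. \tag{4.15}$$

Thus $\check\lambda$ is regular at $f$. By Lemma 4.4 and the result quoted before it, $\check\lambda$ has the expansion (2.2) under $f$.

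Take $\mathcal U$ from (4.15) with $\eta=1/10$, and take $t>0$ with $t^2>10\operatorname{tr}\Sigma(f)$. For large $n$,

$$P_{\tilde f}\{\sqrt n|\check\lambda-\lambda(\tilde f)|>t+1\}\le1/5\qquad\text{for all }\tilde f\in\mathcal U. \tag{4.16}$$

Apply Lemma 4.5 with a fixed small $a$ and $T=\theta n^{1/9}$. Choose $\theta>0$ so small that $2c_1a^2\theta^{-9/2}>2t+2$. The bound in part (ii) is then constant in $n$, so $Q_n$ is contiguous to $P_f^n$. The remainder in the expansion of $\check\lambda$ is therefore also $o_P(1)$ under $Q_n$. By part (iii) and $E_hh=0$,

$$E_{Q_n}\Big|n^{-1/2}\sum_i\psi_f(X_i)\Big|^2\le\operatorname{tr}\Sigma(f)+O(nT^{-19/2})=\operatorname{tr}\Sigma(f)+o(1).$$

Hence $Q_n\{\sqrt n|\check\lambda-\lambda(f)|>t+1\}\le1/10+o(1)$. Together with (4.16), this shows that $\sqrt n|\lambda(f+h)-\lambda(f)|\le2t+2$ with probability at least $7/10-o(1)$. This contradicts part (i) of the lemma. Q.E.D.

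*Remark* For $s=4$ the perturbations satisfy $\|h\|_{C^4}\le Ca$. The proof of (a) therefore also runs in a small ball of the Banach space of $C^4$ functions supported in $J$ with integral zero. So if $f_X\in C^4$ satisfies A1–A5 with $s=4$, every estimator fails to be root-$n$ convergent at some $C^4$ density that equals $f_X$ outside $J$.

*Proof of Theorem 4* (a) Let $N=[\lambda_0-d,\lambda_0+d]\subset(0,\infty)$. By (3.1),

$$W_j\le C(1+j^2)e^{-5\lambda_0j+5d|j|},\qquad w_j(\lambda)\le C(1+|j|)e^{-5\lambda j}.$$

For $j\le0$, the terms of $\mathrm T(t)$ are at most $C(1+j^2)e^{-\{\alpha(\gamma-t)-5d\}|j|}$. For $j>0$ they decay geometrically. So $\mathrm T(0)$ and $\mathrm T(t)$ hold for small $d$.

The function $G$ is bounded on $x\le0$ and is at most $C(1+x^2)e^{(\lambda_0+d)x}$ on $x>0$. So $EG^4<\infty$ for small $d$. Finally, $\nabla\log g'_\lambda(x)=x$, which gives A5.

(b) Put $x_n=-\alpha^{-1}\log n$ and $h=an^{-1}\varphi(\cdot-x_n)$. By B1, $f_X$ is of exact order $1/n$ on the support of $h$, and so is $M_j$ whenever $I_j$ meets this support. Thus $\|h\|_*\le Ca$, and $f_X\pm h\in\mathcal F_s$ for a small fixed $a$.

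Take $e=1$. By (3.1),

$$\mathcal Q_{f_X}(h,h)=\frac{a^2}{n^2}\,\frac d{d\lambda}\Big\{\sigma_\lambda^5\,n^{5\lambda/\alpha}\int e^{-5\lambda x}(\varphi''-3\lambda\varphi'+2\lambda^2\varphi)^2dx\Big\}\Big|_{\lambda_0}.$$

The integral is positive, since a homogeneous linear differential equation has no nonzero compactly supported solution. So $\mathcal Q_{f_X}(h,h)$ has exact order $n^{-\gamma}\log n$. The bound on $w_j$ gives $|\mathcal Q_{f_X}(f_X,h)|\le Cn^{-\gamma}\log n$, and $\pi(h)=O(1/n)$.

Apply (4.11) to $h$ and to $-h$. Both derivatives $L'_{f_X\pm h}(\lambda_0)$ are $O(n^{-\gamma}\log n)$, and their sum has exactly this order. By (4.7), both densities lie in $\mathcal F_{s,n}$ for large $n$, and one of them has its minimizer at distance at least $2cn^{-\gamma}\log n$ from $\lambda_0$.

The likelihood ratio of either density against $P_{f_X}^n$ has second moment $(1+\int h^2/f_X)^n\le e^{Ca^2}$. For small $a$ the total variation distance is therefore at most $1/10$. The testing argument of Theorem 3(a) gives the bound.

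(c) Choose $t$ with $\gamma<t<\min(r,1/2)$, so that $\omega(\mu)\le C\min(1,\mu^{-t})$. For $f\in\mathcal F_{s,n}$ put $\gamma_f=2-5\lambda(f)/\alpha=\gamma+O(1/\log n)$.

The function $M^2\min\{1,(nM)^{-t}\}$ increases with $M$. By B1, the sum in (4.8) is therefore at most

$$Cn^{-t}+C\sum_{j\le0}(1+|j|)e^{\alpha\gamma_fj}\min\{1,(ne^{\alpha j})^{-t}\}\le Cn^{-\gamma_f}\log n\le Cn^{-\gamma}\log n .$$

Here we used that, apart from the factor $1+|j|$, the terms decay geometrically on both sides of $j=x_n$. Since $P_f(\Omega_n)\to1$ uniformly, Markov's inequality completes the proof. Q.E.D.

## References

Balakrishnan, S. and Wasserman, L. (2019) Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates, *The Annals of Statistics*, **47**, 1893–1927.

Bickel, P. J. and Ritov, Y. (1988) Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā A*, **50**, 381–393.

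Brown, L. D. and Low, M. G. (1996) A constrained risk inequality with applications to nonparametric functional estimation, *The Annals of Statistics*, **24**, 2524–2535.

Cai, T. T. and Low, M. G. (2006) Optimal adaptive estimation of a quadratic functional, *The Annals of Statistics*, **34**, 2298–2325.

de la Peña, V. H. and Montgomery-Smith, S. J. (1995) Decoupling inequalities for the tail probabilities of multivariate U-statistics, *The Annals of Probability*, **23**, 806–816.

Efromovich, S. and Low, M. (1996a) On Bickel and Ritov's conjecture about adaptive estimation of the integral of the square of density derivative, *The Annals of Statistics*, **24**, 682–686.

Efromovich, S. and Low, M. (1996b) On optimal adaptive estimation of a quadratic functional, *The Annals of Statistics*, **24**, 1106–1125.

Gayraud, G. and Tribouley, K. (1999) Wavelet methods to estimate an integrated quadratic functional: adaptivity and asymptotic law, *Statistics and Probability Letters*, **44**, 109–122.

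Giné, E., Latała, R. and Zinn, J. (2000) Exponential and moment inequalities for U-statistics, in *High Dimensional Probability II*, Birkhäuser, Boston, 13–38.

Giné, E. and Nickl, R. (2008) A simple adaptive estimator of the integrated square of a density, *Bernoulli*, **14**, 47–61.

Hall, P. and Marron, J. S. (1987) Estimation of integrated squared density derivatives, *Statistics and Probability Letters*, **6**, 109–115.

Kabgani, A. and Lotfian, E. (2026) Weak-curvature AMISE and plug-in bandwidth selection for kernel density estimation, arXiv:2605.20550.

Laurent, B. (1997) Estimation of integral functionals of a density and its derivatives, *Bernoulli*, **3**, 181–211.

Putter, H. and van Zwet, W. R. (1996) Resampling: consistency of substitution estimators, *The Annals of Statistics*, **24**, 2297–2318.

Ritov, Y. and Bickel, P. J. (1990) Achieving information bounds in non and semiparametric models, *The Annals of Statistics*, **18**, 925–938.

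van der Vaart, A. W. (1998) *Asymptotic Statistics*, Cambridge University Press, Cambridge.

Wand, M. P., Marron, J. S. and Ruppert, D. (1991) Transformations in density estimation, *Journal of the American Statistical Association*, **86**, 343–361.

Yang, L. (2000) Root-n convergent transformation-kernel density estimation, *Journal of Nonparametric Statistics*, **12**, 447–474.

Yang, L. and Marron, J. S. (1999) Iterated transformation-kernel density estimation, *Journal of the American Statistical Association*, **94**, 580–589.
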